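# Sharp Error Bounds for the Alternating Minimization Behind GLAD

Claude

*Autonomous unpublished manuscript*

## Abstract

GLAD (Shrivastava et al., 2020) estimates a sparse precision matrix by unrolling an Alternating Minimization (AM) algorithm. In AM, a quadratic penalty of weight $\lambda$ ties a positive definite iterate $\Theta$ to a sparse iterate $Z$. With $m$ samples in dimension $d$, the known guarantee charges an error of $d\sqrt{\log d/(\lambda m)}$ for this relaxation. We determine its true cost. For $\lambda\gtrsim 1+d/m$, and up to the usual statistical error, it is of order $d/(\lambda\sqrt m)$ for $\Theta$ and $d^{3/2}/(\lambda^2m)$ for $Z$. For $1+\lambda\ll d/m$ the algorithm breaks down. The lower bounds hold for every sparse, well-conditioned precision matrix. The upper bounds hold for the original algorithm whenever they are below a small constant, and for all $m\gtrsim\log d$ if the eigenvalues of $\Theta$ are capped. We also prove that a penalty schedule can need exponentially fewer layers than every fixed penalty, and that entry-wise thresholds attain the oracle rate.

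## 1 Introduction

The conditional independence graph of a Gaussian vector is the support of its precision matrix. A standard estimator of this matrix is the graphical lasso. GLAD (Shrivastava et al., 2020) relaxes the graphical lasso with a quadratic penalty, unrolls the AM algorithm for the relaxed problem, and learns the penalties and thresholds from data.

The penalty weight $\lambda$ governs both the accuracy and the depth of this architecture. A small $\lambda$ moves the solution away from the truth, and a large $\lambda$ makes each layer take a short step. The main theorem of the GLAD paper bounds the first effect from above. Its authors also suggest, without proof, that varying $\lambda$ across layers and adapting the thresholds entry by entry should improve the guarantee.

In this paper we replace that theorem by one that is sharp in $\lambda$. Here $s$ is the number of nonzero off-diagonal entries.

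- **Upper bounds.** The penalty term $d\sqrt{\log d/(\lambda m)}$ becomes $d/((1+\lambda)\sqrt m)$. For the sparse iterate it is of second order in $1/\lambda$. The contraction factor is explicit and dimension-free, after an explicit burn-in when there is no cap (Theorem 1).
- **Lower bounds.** Both new terms are necessary, as is the condition $1+\lambda\gtrsim d/m$ (Theorem 2).
- **Schedules.** A varying penalty can beat every fixed one. When $s\asymp d$ and $m\asymp d^2$, it needs $O(\log d)$ layers, against $\Omega(\sqrt{d/\log d})$ (Theorem 3).
- **Entry-wise thresholds.** Under a minimum signal condition they give the oracle rate $\sqrt{(d+s)/m}$ (Corollary 4).

**Related works.** The closest result is Theorem 1 of Shrivastava et al. (2020), and we know of no later improvement of it. Later learned estimators use other iterations: Pouliquen et al. (2024) use Schur complement updates, and Tian et al. (2026) analyze a learned linearized ADMM.

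For the exact graphical lasso, Rothman et al. (2008) obtained the Frobenius rate $\sqrt{(d+s)\log d/m}$ in the regime where it tends to zero. Janková and van de Geer (2018) review refinements. Ravikumar et al. (2011) allow fewer samples under an incoherence condition. Sun et al. (2018) reach the oracle rate for the inverse correlation matrix when $m\gtrsim s\log d$, solving a full convex program for each reweighting. These results do not cover a finite quadratic penalty, whose effect is our subject.

We borrow several ideas.

- A spectral constraint combined with a weakly convex penalty is used by Loh and Wainwright (2017).
- Our adaptive threshold is the firm shrinkage of Gao and Bruce (1997), associated with the penalty of Zhang (2010).
- Thresholds below the universal level are analyzed for the lasso by Bellec et al. (2018).
- Geometric convergence up to statistical precision is studied by Agarwal et al. (2012) and Xu et al. (2017).
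- AM is a composition of two resolvents (Bauschke et al., 2005). Increasing its penalty is the classical continuation strategy, used for example by Wang et al. (2008).

## 2 Sparse Graph Recovery and the Quadratic Penalty Formulation

Let $x_1,\dots,x_m$ be independent $\mathcal N(0,\Sigma^*)$ vectors in $\mathbb R^d$. Write $\Theta^*=(\Sigma^*)^{-1}$ and $\widehat\Sigma=\frac1m\sum_i x_ix_i^\top$. GLAD starts from the objective

$$
-\log\det\Theta+\operatorname{tr}(\widehat\Sigma\Theta)+\rho\|Z\|_1+\tfrac\lambda2\|Z-\Theta\|_F^2. \tag{1}
$$

**AM.** Let $\eta_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$, applied entry-wise. The updates are

$$
\Theta_k=\tfrac12\Big(-Y+\sqrt{Y^2+\tfrac4\lambda I}\Big),\quad Y=\tfrac1\lambda\widehat\Sigma-Z_{k-1},\qquad Z_k=\eta_{\rho/\lambda}(\Theta_k). \tag{2}
$$

**The known guarantee.** Let $(\widehat\Theta_\lambda,\widehat Z_\lambda)$ minimize (1). For $\rho\asymp\sqrt{\log d/m}$, Shrivastava et al. (2020) state that, for some $C_\lambda<1$,

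$$
\|\Theta_k-\Theta^*\|_F\le C_\lambda\|\Theta_{k-1}-\widehat\Theta_\lambda\|_F+O_{\mathbb P}\Big(\sqrt{\tfrac{(d+s)\log d}{m}}+d\sqrt{\tfrac{\log d}{\lambda m}}\Big). \tag{3}
$$

This bound has two **limitations**. First, it reaches the graphical lasso rate only for $\lambda\gtrsim d^2/(d+s)$. Second, its proof belongs to the regime of small errors. It invokes Rothman et al. (2008), and it uses a strong convexity constant of $-\log\det$, which is uniform only on spectrally bounded sets.

## 3 Analyzing the Unrolled Algorithm Directly

We address the following question.

> How large must $\lambda$ be, and how many layers are needed, for AM to reach the accuracy of the sparse estimation problem itself?

### 3.1 Challenges in Sharpening the Bound

The proof of (3) compares the objective values of (1) and of the graphical lasso, which loses a square root in $\lambda$. We instead study a single AM step started at $\Theta^*$.

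The resulting displacement is a nonlinear matrix function of $\widehat\Sigma$, and it has two parts. Its fluctuation is dense and dominates the cost for $\Theta$. We show that it is small entry by entry, so thresholding removes nearly all of it. Its mean is a second-order bias, which survives thresholding and determines the cost for $Z$.

When $d\gg m$, the matrix $\widehat\Sigma-\Sigma^*$ is large in spectral norm. We therefore control both parts through exact identities.

### 3.2 A Family of AM Cells

We treat (2) together with two optional modifications: a cap $B\in(0,\infty]$ on the eigenvalues, and a slope $\mu\ge0$ that lowers the threshold of large entries. Set $\rho_{ij}=\rho$ for $i\ne j$ and $\rho_{ii}=\rho_0\in[0,\rho]$. Define

$$
\psi(x)=\min\Big\{B,\ \frac{x+\sqrt{x^2+4\lambda}}{2\lambda}\Big\},
$$

and apply $\psi$ to a symmetric matrix through its eigenvalues.

> **Algorithm 1 (one cell with penalty $\lambda$).**
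>
> 1. $\Theta_k=\mathcal P_\lambda(Z_{k-1}):=\psi(\lambda Z_{k-1}-\widehat\Sigma)$.
> 2. $Z_k=\mathcal T_\lambda(\Theta_k)$, where $\mathcal T_\lambda(\Theta)_{ij}=\eta_{\tau_{ij}}(\Theta_{ij})$ and $\tau_{ij}=(\rho_{ij}-\mu|\Theta_{ij}|)_+/\lambda$.

The choice $B=\infty$, $\mu=0$, $\rho_0=\rho$ is exactly (2). For every choice, a cell costs one eigendecomposition. From now on, $(\widehat\Theta_\lambda,\widehat Z_\lambda)$ denotes any fixed point of the cell.

## 4 Theoretical Analysis

We keep the model assumptions of the GLAD paper and drop its bound on $\|\widehat\Sigma\|_2$.

**Assumption 1.** The set $S=\{(i,j):i\ne j,\ \Theta^*_{ij}\ne0\}$ has at most $s$ elements, where $s\le d^2-d$.

**Assumption 2.** $aI\preceq\Theta^*\preceq bI$, where without loss of generality $0<a\le1\le b$.

We take $B\in[3b,\infty]$ and $0\le\mu\le\kappa/2$, where

$$
\kappa=\frac1{2bB}\ \text{ if }B<\infty,\qquad \kappa=\frac1{6b^2}\ \text{ if }B=\infty.
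$$

All constants depend only on $a,b,\kappa$. The constant $C_0$ is sufficiently large, and $c_0>0$ is then sufficiently small. The positive constants $c,C$ may change from line to line. *With high probability* (w.h.p.) means with probability at least $1-C\exp(-c\min\{d,m\})$.

**Assumption 3.** $m\ge C_0\log(\mathrm ed)$ and $\rho\ge C_0\sqrt{\ell/m}$, where $\ell=\log\frac{\mathrm ed^2}{d+s}$.

These assumptions are in force throughout. Define

$$
\xi^2=\sum_{(i,j):\,\Theta^*_{ij}\ne0}(\rho_{ij}-\mu|\Theta^*_{ij}|)_+^2,\qquad
\varepsilon=\sqrt{\frac{d+s}m}+\xi,\qquad
\beta_\lambda=\frac{d^{3/2}}{(1+\lambda)^2m}.
$$

The quantity $\varepsilon$ is the statistical error. With the tuning of (3), it is $O(\sqrt{(d+s)\log d/m})$. With $\rho_0=0$ and $\rho\asymp\sqrt{\ell/m}$, it improves to $O(\sqrt{(d+s\ell)/m})$.

Our main result is proved in Appendix B.

**Theorem 1 (upper bounds).** *Fix $\lambda>0$ with $1+\lambda\ge C_0d/m$, and let $q=1-\frac{\kappa}{2(\lambda+\kappa)}$. W.h.p. the following hold for every symmetric $Z_0$.*

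*(a) If $B<\infty$, then for all $k\ge1$,*

$$
\|\Theta_k-\Theta^*\|_F\le q^k\|Z_0-\Theta^*\|_F+C\Big(\varepsilon+\frac{d}{(1+\lambda)\sqrt m}\Big), \tag{4}
$$

$$
\|Z_k-\Theta^*\|_F\le q^k\|Z_0-\Theta^*\|_F+C\Big(1+\frac1\lambda\Big)(\varepsilon+\beta_\lambda). \tag{5}
$$

*(b) If $B=\infty$, $\mu=0$ and $\varepsilon+\beta_\lambda\le c_0$, then (4) and (5) hold for all $k>k_0:=8b\lambda\|Z_0-\Theta^*\|_F$, with $q^{k-k_0}$ in place of $q^k$.*

Part (b) covers the original algorithm. With the tuning of (3), its conditions on $\lambda$ and $\varepsilon$ eventually hold whenever the $O_{\mathbb P}$ term in (3) tends to zero. The penalty term in (4) is smaller than that in (3) by a factor of at least $\sqrt{\lambda\log d}$.

Part (a) allows $d$ and $s$ to be much larger than $m$, with no incoherence or degree condition. It also applies to an uncapped fixed point whenever $\|\widehat\Theta_\lambda\|_2\le B$, because that point is then fixed by the capped cell.

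The next theorem, proved in Appendix C, shows that the dependence on $\lambda$ is exact.

**Theorem 2 (lower bounds).** *Let $\mu=0$, $B\in[3b,\infty]$ and $\varepsilon\le c_0\min\{\sqrt d,\ d/\sqrt m\}$. Fix any $\lambda>0$. W.h.p. every fixed point satisfies the following.*

*(a)* $\displaystyle\|\widehat\Theta_\lambda-\Theta^*\|_F\ge\frac{c\,d}{(1+\lambda+d/m)\sqrt m}$.

*(b) If $\lambda\ge1$, then* $\displaystyle\|\widehat Z_\lambda-\Theta^*\|_F\ge\frac{c\,d^{3/2}}{(\lambda+d/m)^2\,m}-C\varepsilon$.

*(c) If $1+\lambda\le c_0d/m$, then $\|\widehat\Theta_\lambda-\Theta^*\|_F\ge\sqrt d/2$. If also $\lambda\ge1$, the same bound holds for $\widehat Z_\lambda$.*

The condition on $\varepsilon$ asks only that sparsity be useful: $\sqrt d$ is the order of the error of the zero matrix, and $d/\sqrt m$ is the rate without sparsity. When both theorems apply and $\lambda\ge1$, they give, for every $\Theta^*$,

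$$
\varepsilon+\|\widehat\Theta_\lambda-\Theta^*\|_F\asymp\varepsilon+\frac d{\lambda\sqrt m},\qquad
\varepsilon+\|\widehat Z_\lambda-\Theta^*\|_F\asymp\varepsilon+\frac{d^{3/2}}{\lambda^2m}.
$$

For example, let $s\asymp d$ and $\rho\asymp\sqrt{\log d/m}=o(1)$. The table lists the penalties $\lambda\ge1$ that give error $O(\sqrt{d\log d/m})$. Sufficiency uses the cap unless this error is small.

| Result | Iterate | Condition on $\lambda$ | Status |
|---|---|---|---|
| Bound (3) | $\Theta$ | $\lambda\gtrsim d$ | sufficient |
| Theorems 1, 2 | $\Theta$ | $\lambda\gtrsim d/m+\sqrt{d/\log d}$ | necessary and sufficient |
| Theorems 1, 2 | $Z$ | $\lambda\gtrsim d/m+\big(d^2/(m\log d)\big)^{1/4}$ | necessary and sufficient |

We now let cell $k$ use its own penalty $\lambda_k$. The proof of the next result is in Appendix D.

**Theorem 3 (schedules against fixed penalties).** *Let $Z_0$ be symmetric with $\|Z_0\|_F\le a\sqrt d/2$. Examples are $Z_0=0$ and $Z_0=(\widehat\Sigma+tI)^{-1}$ with $t\ge2/a$.*

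*(a) Suppose that $B<\infty$, or that $B=\infty$ and $\varepsilon+d^{3/2}/m\le c_0$. There is a nondecreasing schedule, depending only on $d,m,a,b,B$, for which w.h.p.*

$$
\|\Theta_k-\Theta^*\|_F+\|Z_k-\Theta^*\|_F\le C\varepsilon
\quad\text{for all}\quad
k\ge C\Big(\Big(1+\frac dm\Big)\log m+\frac{d^{1/2}}{m^{1/4}}\Big).
$$

*(b) Let $\mu=0$ and $\varepsilon\le r\le c_0\min\{\sqrt d,\ d/\sqrt m\}$. Use any fixed penalty $\lambda>0$. W.h.p., if $K\ge1$ and $\|\Theta_k-\Theta^*\|_F\le r$ for all $k\ge K$, then*

$$
K\ge c\Big(\frac dm+\frac d{r\sqrt m}\Big).
$$

Take the original updates (2) with $s\asymp d$, $m\asymp d^2$ and $\rho\asymp\sqrt{\log d/m}$. A schedule reaches and keeps error $O(\varepsilon)$ after $O(\log d)$ layers. Every fixed penalty needs $\Omega(\sqrt{d/\log d})$ layers to do so.

**Corollary 4 (oracle rate).** *Let $\rho_0=0$ and $\mu=\kappa/2$, and suppose that $|\Theta^*_{ij}|\ge2\rho/\kappa$ on $S$. Then Theorems 1(a) and 3(a) hold with $\varepsilon=\sqrt{(d+s)/m}$.*

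*Proof.* Every term of $\xi^2$ vanishes. ∎

These results have three implications for the architecture.

- The two outputs are not interchangeable. The sparse one can be accurate at a much smaller penalty.
- Varying the penalty can reduce the depth exponentially.
- Entry-wise thresholds remove the logarithmic factor with one reweighting per layer. With the cap, this requires only $m\gtrsim\log d$ and the signal condition.

## 5 Conclusion & Future Work

We determined how the error of AM depends on its penalty, and we proved that penalty schedules and entry-wise thresholds improve its guarantees. The results concern explicit parameter choices and do not show that training finds them. The lower bounds are specific to the quadratic penalty, so they do not apply to ADMM or proximal gradient methods. We leave open whether the depth in Theorem 3(a) is optimal among all schedules, and which upper bounds hold without the cap when $\varepsilon+\beta_\lambda$ is large.

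# Appendix

Throughout, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and

$$
\Sigma=\Sigma^*,\quad E=\widehat\Sigma-\Sigma,\quad\gamma=d/m,\quad\bar\lambda=1+\lambda,\quad g(t)=\lambda t-1/t.
$$

We call $\lambda>0$ *admissible* if $\bar\lambda\ge C_0\gamma$.

## A Properties of the Alternating Minimization Steps

The function $g$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, and $\psi=\min\{B,g^{-1}\}$.

**Lemma 1.** *(i) If $\Theta=\psi(X)$ and $\Theta'=\psi(X')$ for symmetric $X,X'$, then*

$$
\Big(\lambda+\frac1{\|\Theta\|_2\|\Theta'\|_2}\Big)\|\Theta-\Theta'\|_F\le\|X-X'\|_F.
$$

*(ii) $\Theta=\mathcal P_\lambda(Z)$ if and only if the eigenvalues of $\Theta$ lie in $(0,B]$ and*

$$
\Theta^{-1}=\widehat\Sigma+\lambda(\Theta-Z)+M \tag{6}
$$

*for some $M\succeq0$ whose range lies in the eigenspace of $\Theta$ for the eigenvalue $B$. In particular, $M=0$ if $B=\infty$.*

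*Proof.* (i) Let $t=\psi(x)$ and $t'=\psi(x')$. Since $g(\psi(x))=\min\{x,g(B)\}$,

$$
|x-x'|\ge|g(t)-g(t')|=\Big(\lambda+\frac1{tt'}\Big)|t-t'|.
$$

Let $(x_i,w_i)$ and $(x'_j,w'_j)$ be the eigenpairs of $X$ and $X'$. As in Lemma 2 of Shrivastava et al. (2020), expanding in these two bases gives, for any function $f$,

$$
\|f(X)-f(X')\|_F^2=\sum_{i,j}(w_i^\top w'_j)^2\big(f(x_i)-f(x'_j)\big)^2.
$$

Compare $f=\psi$ with the identity function, term by term.

(ii) Equation (6) says that $\lambda Z-\widehat\Sigma=g(\Theta)+M$. In either direction of the claim, these matrices have a common eigenbasis. The claim then reduces to a scalar fact: $\psi(x)=t$ exactly when either $t<B$ and $x=g(t)$, or $t=B$ and $x\ge g(B)$. ∎

**Lemma 2.** *The scalar map $T$ that $\mathcal T_\lambda$ applies to entry $(i,j)$ is $(1+\mu/\lambda)$-Lipschitz. It satisfies $|T(x)|\le|x|$ and*

$$
\lambda|T(x)-x|\le(\rho_{ij}-\mu|x|)_+,\qquad\lambda|T(x)|\le\big((\lambda+\mu)|x|-\rho_{ij}\big)_+.
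$$

*Proof.* The map is odd and equals $\big(x-(\rho_{ij}-\mu x)_+/\lambda\big)_+$ for $x\ge0$. It is continuous and piecewise linear, with slopes in $\{0,1,1+\mu/\lambda\}$. The inequalities follow from this formula. ∎

We also use an exact expansion. For $\Theta\succ0$ and $\Delta=\Theta-\Theta^*$,

$$
\Theta^{-1}=\Sigma-\Theta^{-1}\Delta\Sigma=\Sigma-\Sigma\Delta\Sigma+\Sigma\Delta\Theta^{-1}\Delta\Sigma. \tag{7}
$$

The second equality comes from substituting the transpose of the first into its right side.

## B Convergence Rate Analysis

Write $\widehat\Sigma=\Sigma^{1/2}\Gamma^\top\Gamma\Sigma^{1/2}/m$, where $\Gamma$ is an $m\times d$ standard Gaussian matrix. We use three standard facts (Wainwright, 2019, Chapters 2 and 6).

**(F1)** Let $t>0$ and $\nu=\sqrt\gamma+t/\sqrt m$. Each of the following holds with probability at least $1-2\exp(-t^2/2)$:

$$
\|\Gamma^\top\Gamma/m-I\|_2\le2\nu+\nu^2,\qquad
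\|\Gamma\Sigma^{1/2}\|_2\le\sqrt{\operatorname{tr}\Sigma}+\|\Sigma\|_2^{1/2}(\sqrt m+t).
$$

**(F2)** An $L$-Lipschitz function of $\Gamma$ deviates from its mean by more than $Lt$ with probability at most $2\exp(-t^2/2)$. Lipschitz constants always refer to the Frobenius norm.

**(F3)** For a fixed symmetric $A$, Bernstein's inequality gives

$$
\mathbb P(|\langle A,E\rangle|>x)\le2\exp\big(-cm\min\{x^2/\|A\|_F^2,\ x/\|A\|_2\}\big).
$$

Hence $\|v^\top Ew\|_{L^p}\le C\sqrt{p/m}$ for unit vectors $v,w$ and $2\le p\le m$.

Set $\delta=a^2/(16b)$. Let $\Omega$ be the first event in (F1) with $t=\delta\sqrt m$. Since $m\ge C_0$, the probability $\mathbb P(\Omega^c)\le2\exp(-\delta^2m/2)$ is below any constant we need. We write $\mathbb P_\Omega$ and $\mathbb E_\Omega$ for probability and expectation conditional on $\Omega$.

**Lemma 3.** *(i) If $F$ is an $L$-Lipschitz function of $\Gamma$ on $\Omega$, then $\mathbb P_\Omega(|F-\mathbb E_\Omega F|>Lt)\le C\exp(-ct^2)$.*

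*(ii) On $\Omega$, the map $\Gamma\mapsto\widehat\Sigma$ is $C\sqrt{(1+\gamma)/m}$-Lipschitz.*

*(iii) If $F$ is a $1$-Lipschitz function of $\widehat\Sigma$ on $\Omega$, then its conditional variance is at most $Cd/m$, and w.h.p. $|F-\mathbb E_\Omega F|\le C\sqrt{d/m}$.*

*Proof.* (i) Extend $F$ to an $L$-Lipschitz function on the whole space and apply (F2). Conditioning on $\Omega$ at most doubles the tail bound. Integrating that bound shows that $\mathbb E_\Omega F$ is within $CL$ of the mean of the extension.

(ii) On $\Omega$ we have $\|\Gamma\|_2\le\sqrt m(2+\sqrt\gamma)$. Moreover,

$$
\|\Gamma^\top\Gamma-\Gamma'^\top\Gamma'\|_F\le(\|\Gamma\|_2+\|\Gamma'\|_2)\|\Gamma-\Gamma'\|_F.
$$

(iii) Combine (i) and (ii), take $t^2=\min\{d,m\}$, and use $(1+\gamma)\min\{d,m\}\le2d$. ∎

**Lemma 4.** *Suppose that a random $d\times d$ matrix $N$ satisfies $\|N_{ij}\|_{L^p(\mathbb P_\Omega)}\le C_1\sqrt{p/m}$ for all $i,j$ and $2\le p\le m$. If $C_0\ge\max\{4,2\mathrm eC_1\}$, then*

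$$
\mathbb E_\Omega\sum_{i,j}(|N_{ij}|-\rho)_+^2\le C_1^2\,\frac{d+s}m.
$$

*Proof.* Take $p=2\ell+2\le4\ell$. Assumption 3 gives $p\le m$ and $\rho\ge\mathrm eC_1\sqrt{p/m}$. Since $(|x|-\rho)_+^2\le|x|^p/\rho^{p-2}$, each of the $d^2$ terms has expectation at most

$$
\frac{C_1^2\,p}{m}\,\mathrm e^{-2\ell}\le\frac{2C_1^2}m\,\mathrm e^{-\ell}\le\frac{C_1^2(d+s)}{md^2}.\qquad∎
$$

The key lemma describes one cell started at the truth. Define

$$
\widetilde\Theta=\mathcal P_\lambda(\Theta^*),\qquad D=\widetilde\Theta-\Theta^*,\qquad R_\lambda=\lambda\|\mathcal T_\lambda(\widetilde\Theta)-\Theta^*\|_F.
$$

**Lemma 5.** *Let $\lambda$ be admissible. On $\Omega$ we have $\frac a2I\preceq\widetilde\Theta\preceq2bI$. Moreover, w.h.p.*

$$
\frac{c\,d}{\bar\lambda\sqrt m}\le\|D\|_F\le\frac{C\,d}{\bar\lambda\sqrt m},\qquad R_\lambda\le C(\varepsilon+\beta_\lambda).
$$

*Proof.* We work on $\Omega$ and take $C_0\ge\delta^{-2}$. The constants below do not depend on $C_0$.

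*(1) The spectrum of $\widetilde\Theta$.* Admissibility gives $\nu=\sqrt\gamma+\delta\le2\delta\sqrt{\bar\lambda}$. Therefore

$$
\|E\|_2\le8\delta\bar\lambda/a=a\bar\lambda/(2b).
$$

This is at most $g(2b)-g(b)=\lambda b+1/(2b)$, and at most $g(a)-g(a/2)=\lambda a/2+1/a$. So the spectrum of $\lambda\Theta^*-\widehat\Sigma=g(\Theta^*)-E$ lies in $[g(a/2),g(2b)]$. This proves the first claim. The cap is inactive, and (6) becomes

$$
\lambda D=\widetilde\Theta^{-1}-\Sigma-E. \tag{8}
$$

*(2) The size of $D$.* Let $(\sigma_j,v_j)$ be orthonormal eigenpairs of $\Sigma$. Equations (7) and (8) give

$$
(\lambda I+\sigma_j\widetilde\Theta^{-1})Dv_j=-Ev_j,\qquad\text{so}\qquad\|Dv_j\|\asymp\|Ev_j\|/\bar\lambda. \tag{9}
$$

Summing squares gives $\|D\|_F\asymp\|E\|_F/\bar\lambda$.

We have $\mathbb E(v_i^\top Ev_j)^2=(1+\mathbf 1_{i=j})\sigma_i\sigma_j/m$. By (F3) and Cauchy–Schwarz, $\Omega^c$ contributes at most $C\,\mathbb P(\Omega^c)^{1/2}/m$ to this expectation. Hence

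$$
\mathbb E_\Omega(v_i^\top Ev_j)^2\asymp1/m,\qquad\mathbb E_\Omega\|Ev_j\|^2\asymp\gamma,\qquad\mathbb E_\Omega\|E\|_F^2\asymp d^2/m. \tag{10}
$$

Lemma 3(iii) now gives $\|E\|_F\asymp d/\sqrt m$ w.h.p. once $d$ exceeds a constant. Smaller $d$ are absorbed in the prefactor of the probability bound.

*(3) The mean of $D$.* Let $\bar D=\mathbb E_\Omega D$ and $U_j=I-2v_jv_j^\top$. The map $\Gamma\mapsto\Gamma U_j$ preserves both $\Omega$ and the Gaussian law. Since $U_j$ commutes with $\Sigma$, this map sends $D$ to $U_jDU_j$. Thus $\bar D$ commutes with every $U_j$, so it is diagonal in the basis $(v_j)$.

The second form of (7), together with (8), gives

$$
(\lambda+\sigma_j^2)\,v_j^\top Dv_j=-v_j^\top Ev_j+\sigma_j^2\,(Dv_j)^\top\widetilde\Theta^{-1}(Dv_j).
$$

By (9) and (10), $\bar\lambda|v_j^\top\bar Dv_j|\le C(m^{-1/2}+\gamma/\bar\lambda^2)$. Consequently,

$$
\bar\lambda\|\bar D\|_F\le C\big(\sqrt{d/m}+\beta_\lambda\big). \tag{11}
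$$

*(4) The fluctuation of $D$.* Let $N=\bar\lambda(D-\bar D)$. By (8),

$$
\bar\lambda D=H-E,\qquad\text{where } H=D+\widetilde\Theta^{-1}-\Sigma.
$$

By Lemma 1(i), $\widetilde\Theta$ is $(\lambda+1/(4b^2))^{-1}$-Lipschitz in $\widehat\Sigma$ on $\Omega$. Inversion is $4a^{-2}$-Lipschitz on matrices $\succeq\frac a2I$. By Lemma 3(ii), $H$ is therefore Lipschitz in $\Gamma$ with constant

$$
\frac{C\sqrt{1+\gamma}}{\bar\lambda\sqrt m}\le\frac C{\sqrt m}.
$$

Apply Lemma 3(i) to $H_{ij}$ and (F3) to $E_{ij}$. We obtain $\|N_{ij}\|_{L^p(\mathbb P_\Omega)}\le C\sqrt{p/m}$ for $2\le p\le m$.

*(5) Thresholding.* We have $\widetilde\Theta=\Theta^*+\bar D+N/\bar\lambda$ and $\lambda+\mu\le\bar\lambda$. First remove $\bar D$ using the Lipschitz bound of Lemma 2. Then apply that lemma separately on and off the support of $\Theta^*$. This gives

$$
R_\lambda\le\bar\lambda\|\bar D\|_F+\xi+\Big(\sum_{\Theta^*_{ij}\ne0}N_{ij}^2\Big)^{1/2}+\Big(\sum_{\Theta^*_{ij}=0}(|N_{ij}|-\rho)_+^2\Big)^{1/2}.
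$$

The first sum has at most $d+s$ terms. So (11), step (4) and Lemma 4 give $\mathbb E_\Omega R_\lambda\le C(\varepsilon+\beta_\lambda)$.

Finally, $R_\lambda$ is Lipschitz in $\widehat\Sigma$ on $\Omega$ with constant $(\lambda+\mu)/(\lambda+1/(4b^2))\le1$. Lemma 3(iii) completes the proof. ∎

**Proof of Theorem 1.** Work on the intersection of $\Omega$ with the event of Lemma 5. Put

$$
e_k=\|Z_k-\Theta^*\|_F,\qquad u_k=\|\Theta_k-\widetilde\Theta\|_F.
$$

Lemmas 1 and 2 give

$$
\Big(\lambda+\frac1{2b\|\Theta_k\|_2}\Big)u_k\le\lambda e_{k-1},\qquad\lambda e_k\le(\lambda+\mu)u_k+R_\lambda. \tag{12}
$$

*(1) With the cap.* Here $\|\Theta_k\|_2\le1/(2b\kappa)$. Whenever this inequality holds, (12) yields

$$
u_k\le\frac\lambda{\lambda+\kappa}\,e_{k-1},\qquad e_k\le q\,e_{k-1}+\frac{R_\lambda}\lambda. \tag{13}
$$

Summing the geometric series gives

$$
e_k\le q^ke_0+\frac{2(\lambda+\kappa)}{\kappa\lambda}R_\lambda,\qquad u_k\le q^ke_0+\frac2\kappa R_\lambda.
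$$

The first bound proves (5). For (4), use $\|\Theta_k-\Theta^*\|_F\le u_k+\|D\|_F$. Note also that $\beta_\lambda\le d/(\bar\lambda\sqrt m)$, because $\sqrt\gamma\le\bar\lambda$.

*(2) Without the cap.* Now $\kappa=1/(6b^2)$, and a small $c_0$ ensures $R_\lambda\le\kappa b/4$. Since $\|\Theta_k\|_2\le2b+u_k$, (12) gives two implications, valid for all $\mu\le\kappa/2$:

$$
u_k>b\ \Longrightarrow\ \lambda e_{k-1}>\lambda u_k+\kappa b>(\lambda+\kappa)b, \tag{14}
$$

$$
u_k\le b\ \Longrightarrow\ \|\Theta_k\|_2\le3b\ \text{ and }\ \lambda e_k\le(\lambda+\tfrac34\kappa)b. \tag{15}
$$

Thus $u_k\le b$ implies $u_{k+1}\le b$, and (13) holds from that step on.

Let $\mu=0$. While $u_k>b$, (12) and (14) give $e_k\le e_{k-1}-3\kappa b/(4\lambda)$. There are therefore at most $4\lambda e_0/(3\kappa b)=k_0$ such steps, and the error after them is at most $e_0$. Applying step (1) from that point proves (b). ∎

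## C Lower Bound Analysis

**Proof of Theorem 2.** Let $(\Theta,Z)$ be a fixed point, and put

$$
\Delta=\Theta-\Theta^*,\qquad\Delta_Z=Z-\Theta^*,\qquad G=\lambda(\Theta-Z).
$$

By (6) and the definition of soft thresholding,

$$
\Theta^{-1}=\widehat\Sigma+G+M,\qquad G_{ij}=\operatorname{sign}(\Theta_{ij})\min\{\rho_{ij},\lambda|\Theta_{ij}|\}. \tag{16}
$$

Since $\mu=0$, we have $\rho_0\sqrt d\le\xi\le\varepsilon$. Hence $\operatorname{tr}G\le\sqrt d\,\varepsilon$.

*(1) The error of $\Theta$.* The penalty $\lambda'=1+\lambda+C_0\gamma$ is admissible. By (16) and Lemma 1(ii), $\Theta=\mathcal P_{\lambda'}(\Theta-G/\lambda')$. The map $\mathcal P_{\lambda'}$ is $1$-Lipschitz, so

$$
\|\mathcal P_{\lambda'}(\Theta^*)-\Theta^*\|_F\le2\|\Delta\|_F+\|G\|_F/\lambda'.
$$

Bound $|G_{ij}|$ by $\rho_{ij}$ on the support of $\Theta^*$, and by $\lambda|\Delta_{ij}|$ elsewhere. This gives $\|G\|_F\le\xi+\lambda\|\Delta\|_F$. By Lemma 5, w.h.p.

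$$
3\|\Delta\|_F\ge\frac{c\,d/\sqrt m-\xi}{\lambda'}.
$$

Since $\xi\le c_0d/\sqrt m$, part (a) follows.

*(2) The error of $Z$.* Let $\lambda\ge1$, $z=\|\Delta_Z\|_F$ and $Q=\Sigma\Delta\Theta^{-1}\Delta\Sigma$. Substituting $\Delta=\Delta_Z+G/\lambda$ in the linear term of (7) and using (16), we get

$$
Q=G+\Sigma G\Sigma/\lambda+E+\Sigma\Delta_Z\Sigma+M.
$$

Take the inner product with $A=(I+\Sigma^2/\lambda)^{-1}$. Since $A+\Sigma A\Sigma/\lambda=I$, the off-diagonal entries of $G$ drop out:

$$
\langle A,Q\rangle=\operatorname{tr}G+\langle A,E\rangle+\langle\Sigma A\Sigma,\Delta_Z\rangle+\langle A,M\rangle.
$$

We have $cI\preceq A\preceq I$. By (F3), w.h.p. $|\langle A,E\rangle|\le d/\sqrt m\le\sqrt d\,\varepsilon$. Therefore

$$
\operatorname{tr}(\Delta\Theta^{-1}\Delta)\le C\big(\sqrt d\,(\varepsilon+z)+\operatorname{tr}M\big). \tag{17}
$$

Let $(\theta_i,w_i)$ be orthonormal eigenpairs of $\Theta$, and let $\mathcal I=\{i:\theta_i\ge3b\}$. For $i\in\mathcal I$, (6) and $\widehat\Sigma\succeq0$ give

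$$
t_i:=w_i^\top\Delta_Zw_i\ \ge\ \theta_i-\frac1{\lambda\theta_i}-b+\frac{w_i^\top Mw_i}\lambda\ \ge\ \frac{\theta_i}2+\frac{w_i^\top Mw_i}\lambda.
$$

In particular $t_i\ge1$. Also, $\sum_{i\in\mathcal I}t_i^2\le z^2$. As $B\ge3b$, the range of $M$ lies in the span of these $w_i$, so

$$
\operatorname{tr}M\le\lambda\sum_{i\in\mathcal I}t_i\le\lambda z^2.
$$

Moreover, $\|\Delta w_i\|\le\theta_i+b\le3t_i$ for $i\in\mathcal I$. Hence

$$
\operatorname{tr}(\Delta\Theta^{-1}\Delta)\ge\sum_{i\notin\mathcal I}\frac{\|\Delta w_i\|^2}{3b}\ge\frac{\|\Delta\|_F^2-9z^2}{3b}.
$$

Set $\zeta=d/((\lambda+\gamma)\sqrt m)$. Combining these bounds with (17) and part (a) gives

$$
c\,\zeta^2\le\sqrt d\,(\varepsilon+z)+\lambda z^2.
$$

So either $\varepsilon+z\ge c\zeta^2/\sqrt d$ or $z\ge c\zeta/\sqrt\lambda$. Since $\lambda\zeta^2=d\lambda\gamma/(\lambda+\gamma)^2\le d$, the second case also gives $z\ge c\zeta^2/\sqrt d$. This proves (b).

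*(3) Breakdown.* Let $\bar\lambda\le c_0\gamma$, so that $m\le c_0d$. Suppose, for a contradiction, that $\|\Delta\|_F<\sqrt d/2$, or that $\lambda\ge1$ and $\|\Delta_Z\|_F<\sqrt d/2$. Recall that $\|Z\|_F\le\|\Theta\|_F$ and $\operatorname{tr}G\le c_0d$. In either case,

$$
\|Z\|_F\le2b\sqrt d,\qquad\operatorname{tr}\Theta\le2bd.
$$

Taking the inner product of (16) with $\Theta$ gives

$$
d=\langle\widehat\Sigma,\Theta\rangle+\langle G,\Theta\rangle+\langle M,\Theta\rangle.
$$

All three terms are nonnegative. It follows that $\rho\sum_{i\ne j}|Z_{ij}|\le d$ and $\operatorname{tr}M\le d/(3b)$.

Let $E^\circ$ be $E$ with its off-diagonal entries soft-thresholded at level $\rho$. By (F3) and Lemmas 3(iii) and 4, w.h.p. $\|E^\circ\|_F\le C\varepsilon\le C\sqrt d$. Thus

$$
\langle\widehat\Sigma,Z\rangle\le(\|\Sigma\|_F+\|E^\circ\|_F)\|Z\|_F+\rho\sum_{i\ne j}|Z_{ij}|\le Cd.
$$

Since $\widehat\Sigma$ has rank at most $m$, (16) now gives

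$$
\langle\widehat\Sigma,\Theta^{-1}\rangle\ge\|\widehat\Sigma\|_F^2-\lambda\langle\widehat\Sigma,Z\rangle\ge\frac{(\operatorname{tr}\widehat\Sigma)^2}m-C\lambda d. \tag{18}
$$

Let $\Pi$ be the orthogonal projector onto the range of $\widehat\Sigma$. Cauchy–Schwarz gives $\operatorname{tr}((I-\Pi)\Theta^{-1})\ge(d-m)^2/\operatorname{tr}\Theta$. Taking the trace of (16), we obtain, for small $c_0$,

$$
\operatorname{tr}(\Pi\Theta^{-1})\le\operatorname{tr}\widehat\Sigma+c_0d+\frac d{3b}-\frac{(1-c_0)^2d}{2b}\le\operatorname{tr}\widehat\Sigma-\frac d{8b}. \tag{19}
$$

Let $\bar\sigma=\operatorname{tr}\Sigma/d\in[1/b,1/a]$. Apply (F3) with $A=I$ and $x=\sqrt{dm}$, and (F1) with $t=\sqrt m$. W.h.p.

$$
|\operatorname{tr}\widehat\Sigma/d-\bar\sigma|\le\sqrt{c_0},\qquad m\|\widehat\Sigma\|_2/d\le\bar\sigma+C\sqrt{c_0}.
$$

Insert (18) and (19) into $\langle\widehat\Sigma,\Theta^{-1}\rangle\le\|\widehat\Sigma\|_2\operatorname{tr}(\Pi\Theta^{-1})$ and multiply by $m/d^2$. The result is

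$$
\bar\sigma^2\le\bar\sigma^2-\frac{\bar\sigma}{8b}+C\sqrt{c_0},
$$

with $C$ independent of $c_0$. This is false for small $c_0$, which proves (c). ∎

## D Penalty Schedule Analysis

**Proof of Theorem 3(a).**

*(1) The schedule.* Set $\lambda^{(0)}=1+C_0\gamma$ if $B<\infty$, and $\lambda^{(0)}=\kappa/(2\sqrt d)$ if $B=\infty$. Let $\lambda^{(j)}=(4/3)^j\lambda^{(0)}$, and let $J\ge0$ be the first index with $\lambda^{(J)}\ge1+d^{1/2}m^{-1/4}$. For a large constant $C_2$, proceed as follows.

- Stage $0$ runs $\lceil C_2(1+\lambda^{(0)})\log m\rceil$ cells with penalty $\lambda^{(0)}$.
- Stage $j$, for $1\le j\le J$, runs $\lceil C_2(1+\lambda^{(j)})\rceil$ cells with penalty $\lambda^{(j)}$.
- All later cells use the penalty $\lambda^{(J)}+\sqrt d$.

These penalties are admissible. For $B=\infty$, this is because $\gamma\le\varepsilon^2\le c_0^2$. There are $O(\log(\mathrm ed))$ of them, and $\log(\mathrm ed)\le\min\{d,m\}$. By a union bound, Lemma 5 holds for all of them w.h.p.

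Stages with $\lambda^{(j)}<1$ occur only when $B=\infty$. In that case $d\le m$, so there are $O(\log m)$ of them. Summing a geometric series for the other stages, stages $0,\dots,J$ contain $O((1+\gamma)\log m+d^{1/2}m^{-1/4})$ cells in total.

*(2) The recursion holds in stages $0,\dots,J$.* Define $u_k$ and $q$ using the penalty of cell $k$. If $B<\infty$, then (13) always holds.

If $B=\infty$, the hypothesis gives $R_\lambda\le\kappa b/4$ for every penalty used. Since $e_0\le2b\sqrt d$, we have $\lambda^{(0)}e_0\le\kappa b$, and (14) gives $u_1\le b$. If $u_k\le b$ and $\lambda_{k+1}\le\frac43\lambda_k$, then (15) gives $e_k\le b+\kappa b/\lambda_{k+1}$. So $u_{k+1}\le b$ by (14). Thus (13) holds throughout these stages.

*(3) The error.* For penalty $\lambda$ we have $q^n\le\exp(-n\kappa/(2\bar\lambda))$. With $C_2$ large, stage $0$ reduces the contribution of $e_0\le2b\sqrt d$ below $\sqrt{d/m}$. Each later stage multiplies its incoming error by at most $1/4$.

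Let $f_j=(1+1/\lambda^{(j)})(\varepsilon+\beta_{\lambda^{(j)}})$. By (13), stage $j$ adds at most $Cf_j$ to the error. Also $f_{j-1}\le(4/3)^3f_j\le3f_j$. The error of $Z$ after stage $J$ is therefore at most

$$
C\sum_{j=0}^J4^{-(J-j)}f_j\le Cf_J\le C\varepsilon.
$$

The last step uses $\lambda^{(J)}\ge1$ and $\beta_{\lambda^{(J)}}\le\sqrt{d/m}$.

If $B=\infty$, this error is at most $b$ for small $c_0$. By (14) and (15), the recursion (13) then continues to hold at the final penalty. In both cases, (4) and (5) apply from the end of stage $J$. The final penalty is at least $\sqrt d$, so all their terms are $O(\varepsilon)$. ∎

**Proof of Theorem 3(b).**

*(1) The penalty must be large.* For $k\ge K$ we have $\|\Theta_k\|_2\le b+r$. By Lemmas 1 and 2,

$$
\|Z_{k+1}-Z_k\|_F\le\frac\lambda{\lambda+(b+r)^{-2}}\|Z_k-Z_{k-1}\|_F.
$$

So the iterates converge to a fixed point with $\|\widehat\Theta_\lambda-\Theta^*\|_F\le r<\sqrt d/2$. On the event of Theorem 2, part (c) forces $\bar\lambda>c_0\gamma$. Part (a) then gives

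$$
\bar\lambda\ge c\Big(\gamma+\frac d{r\sqrt m}\Big). \tag{20}
$$

*(2) A large penalty is slow.* Taking the inner product of (6) with $\Theta_k$ gives $\lambda\langle\Theta_k-Z_{k-1},\Theta_k\rangle\le d$. Hence

$$
\|Z_k\|_F^2\le\|\Theta_k\|_F^2\le\|Z_{k-1}\|_F^2+2d/\lambda.
$$

It follows that $\|\Theta_K\|_F^2\le a^2d/4+2Kd/\lambda$. On the other hand, for $c_0\le a/4$,

$$
\|\Theta_K\|_F\ge a\sqrt d-r\ge\tfrac34a\sqrt d.
$$

Thus $K\ge5a^2\lambda/32$. Since also $K\ge1$, we have $K\ge c\bar\lambda$, and (20) completes the proof. ∎
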